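# Unconditional Limits of Bit-Level and Interval Propagation for Nonlinear Floating-Point Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers that generate test data for floating-point programs alternate filtering with search, on intervals or on the bits of the representation. One may hope that well-chosen filters, auxiliary variables or clauses can make them efficient on each single operation. In this paper we settle this question for the basic operations as the precision $p$ grows. Addition and subtraction of finite floats have polynomial-size CNF encodings on which unit propagation infers every bit implied by given intervals and known bits. For multiplication, division, square root, fused multiply-add, and implementations of smooth non-affine functions with error at most $2^{-p/2}$, every such encoding has size $2^{\Omega(\sqrt p/\log^{5/2}p)}$. More generally, let a solver use polynomially many auxiliary variables fixed in advance, any sound filters that read a bounded number of bounds, and any interval splitting, but no clause learning. It then needs $2^{\Omega(\sqrt p/\log^{7/2}p)}$ steps to refute certain instances consisting of one such operation with some bits fixed. These bounds use no complexity assumption. The key point is that one nonlinear operation can evaluate any Boolean circuit of size about $p/\log^2p$.

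*Key words:* software verification; floating-point numbers; constraint solving; SAT encodings; lower bounds

## 1. Introduction

To execute a chosen path of a numerical program, or to certify that it cannot be executed, one has to solve constraints over the floats. Interval solvers narrow the range of each variable by filtering, and split a range when filtering stalls. Bit-level solvers translate each operation into clauses and apply unit propagation.

Marre and Michel (2010) showed that an interval solver gains from looking at the binary representation. Bagnara et al. (2013) corrected and generalized their filter, obtaining *filtering by maximum ULP* for the four basic operations.

**Example 1.** In single precision, $x\oplus y=1$ implies $x\le2^{24}$, although the corresponding real equation does not bound $x$. The reason is that larger operands cannot cancel to an odd integer.

Bagnara et al. remarked that their filters could serve bit-level solvers too, given suitable encodings. They also named linear relaxations and transcendental functions as next targets. Behind these proposals lie two questions:

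1. Can an operation be encoded compactly, so that propagation finds everything that its representation implies?
2. If not, can better filters and auxiliary variables at least keep the search small?

For multiplication, a negative answer is expected if factoring is hard. An unconditional answer has to rule out all encodings and filters at once, including those that nobody has yet designed.

### 1.1. A One-Operation Example

Consider the following fragment, where `bits` returns the representation of a float and the masks are constants.

```c
z = x * y;
if ((bits(x) & mx) == vx && (bits(y) & my) == vy && (bits(z) & mz) == vz)
  target();
```

Our hard instances ask whether `target` is reachable.

The same question can be posed with intervals alone, provided the exponent range includes $\pm p$. An input $u\in[1,1^+]$ has two possible values, so $u\ominus1$ carries one bit. Exact scalings and additions assemble three numbers $x,y,z\in[1,2)$ from such inputs, and the path ends with the test $x\otimes y=z$. Fixing a bit now means narrowing an input interval to a point. Our lower bound for interval solvers also applies to this path of $O(p)$ operations.

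### 1.2. Contribution and Plan of the Paper

The contributions of the paper are:

1. a polynomial-size encoding of addition and subtraction of finite floats that combines intervals with known bits and yields optimal projections (Theorem 1);
2. a proof that every nonlinear operation, in the sense of Definition 1, can evaluate circuits of nearly linear size (Theorem 2);
3. an unconditional lower bound for filtering and search on one nonlinear operation, valid for all auxiliary variables fixed in advance and all sound filters of bounded arity (Theorem 3, our main result);
4. the resulting bounds for CNF encodings and for exact linear descriptions of the bits (Corollaries 1 and 2).

The lower bounds are asymptotic in $p$, and give no useful estimate for a format as small as double precision.

Section 2 fixes the notation. Section 3 defines the solvers considered and recalls a combinatorial tool. Section 4 presents the results. Section 5 discusses related work, and Section 6 concludes. The more technical proofs are in the Appendix.

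## 2. Preliminaries

### 2.1. IEEE 754

A binary format of precision $p$ has a sign bit, a $w$-bit exponent field and a $(p-1)$-bit fraction field. A finite float equals $\pm M2^E$. The integer $M<2^p$ consists of the hidden bit followed by the fraction field. Up to a fixed bias, $E$ is the exponent field, increased by one if that field is zero.

Rounding is to nearest, ties to even. The two zeros are treated as numerically equal. A *binade* is an interval between consecutive powers of two, or the negation of such an interval.

### 2.2. Notation

We write $\oplus,\ominus,\otimes,\oslash$ for the rounded operations and $x^+$ for the successor of $x$. Logarithms are to base 2.

The *bits* of a constraint are those of its operands and result. An *assignment* $\sigma$ fixes some of them. A *solution of $\sigma$* is a solution of the constraint that agrees with $\sigma$.

**Definition 1.** A constraint, given for each precision $p$, is *nonlinear* if, possibly after fixing some operands, it becomes one of the following:

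- (a) $z=x\otimes y$;
- (b) $z=\tilde f_p(x)$, where $|\tilde f_p(x)-f(x)|\le2^{-p/2}$ for all large $p$ and all floats $x$ in an open interval $J$. Here $f\colon J\to\mathbb R$ is twice continuously differentiable, does not depend on $p$, and $f''$ is not identically zero.

We assume that the exponent range extends in both directions beyond a constant depending on the constraint.

Fused multiply-add falls under (a), with a zero addend. Division falls under (b), with dividend 1. So do the square root and all sufficiently accurate implementations of $\exp$, $\log$ and $\sin$, whether correctly rounded or not.

## 3. Background on Constraint Solving over Bits and Intervals

### 3.1. Encodings and Unit Propagation

A CNF formula over the bits and some auxiliary variables *encodes* a constraint if the solutions are exactly the restrictions of its satisfying assignments. Its *size* is the number of variables plus the number of literal occurrences.

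The encoding is *complete* if, for every assignment $\sigma$, unit propagation behaves as follows. When $\sigma$ has no solution, it finds a conflict. Otherwise, it fixes every bit on which all solutions of $\sigma$ agree. Propagation-complete encodings (Brain et al. 2016) have this property.

### 3.2. Filtering and Search

To cover all choices of auxiliary variables and filters, we retain only what makes them sound.

**Definition 2.** A *feature* is a map from the solutions of the constraint to a totally ordered set. A *model* is a finite family of features that includes all bits and is closed under reversing the order. A *bound* on a feature $g$ is a condition $g\in T$, where $T$ is upward closed. The bound with $T=\emptyset$ is called *failure*.

Upper bounds on $g$ are thus bounds on its reverse.

**Definition 3.** Start from the bounds that express an assignment $\sigma$.

- A *filtering step of arity $r$* picks at most $r$ current bounds, its *premises*. It adds a bound that holds in every solution satisfying them.
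- A *split* picks any bound and creates two branches, adding the bound to one and its negation to the other.

A *refutation of arity $r$* is a finite tree of such steps in which every branch ends with a filtering step that adds failure. Its *length* is the total number of steps.

Auxiliary variables become features once we choose, for each solution, one extension to those variables. They may have arbitrarily large domains. Exponents, trailing-zero counts and linear forms are all admissible features.

A sound interval filter for a ternary constraint reads six bounds. Classical projections, filtering by maximum ULP and optimal projections therefore perform steps of arity 6. We do not charge for computing a step, or for deciding which step to take.

**Example 2.** List the solutions, and let $g$ be the position in the list. From $g\ge t$ and one fixed bit that contradicts solution $t$, we infer $g\ge t+1$. This small model refutes every inconsistent assignment, although slowly. A lower bound must therefore count steps as well as features.

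### 3.3. The Spread Lemma

We use the following result of Alweiss et al. (2021), in the form sharpened by Rao (2020); see also Bell (2023).

**Proposition 1.** *There is a constant $C\ge1$ with the following property. Let $k\ge2$, $0<\varepsilon\le1/2$ and $\rho\ge C\log(k/\varepsilon)$. Let $V_1,\dots,V_m$, with $m\ge1$, be subsets of a finite set, not necessarily distinct, each of size at most $k$. Suppose that every set $Z$ is contained in at most $\rho^{-|Z|}m$ of them. Then a uniformly random subset contains some $V_i$ with probability at least $1-\varepsilon$.*

## 4. The Limits of Filtering

### 4.1. Motivating Example

Let $a,b,c\in\{0,1\}$ and $\delta=a+8b+64c$. The octal digits of $74\delta$, from the least significant, are

$$2a,\quad a+2b,\quad a+b+2c,\quad b+c,\quad c.$$

The middle bit of the third digit is 1 exactly when $c=\neg(a\wedge b)$.

In double precision, take $x=1+\delta2^{-20}$ and $y=1+74\cdot2^{-20}$. Then

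$$x\otimes y=1+(\delta+74)2^{-20}+74\delta\,2^{-40}.$$

Fixing the result bit of weight $2^{-33}$ to 1 thus imposes a NAND gate on three bits of $x$. We will see that one product can impose many gates, together with the wires between them. Addition cannot do so, because only a bounded carry passes between its aligned positions.

### 4.2. Addition and Subtraction

**Theorem 1.** *Let $\odot\in\{\oplus,\ominus\}$. The following constraint on nine finite floats has a complete encoding of size $O(p^2(p+w))$:*

$$z=x\odot y,\qquad \underline x\le x\le\overline x,\qquad \underline y\le y\le\overline y,\qquad \underline z\le z\le\overline z.$$

*Proof.* Given in the Appendix.

Once the endpoints and any known bits are fixed, the greatest feasible $x$ is found without backtracking. One chooses its sign, exponent and fraction bits greedily, propagating after each choice. The other five extremes are found in the same way. The encoding thus yields optimal projections, which subsume filtering by maximum ULP.

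### 4.3. Circuits in One Nonlinear Operation

A nonlinear operation contains an exact integer product in the middle of its significand.

**Lemma 1.** *Consider a nonlinear constraint. Let $p$ be large, $n=\lfloor p/20\rfloor$, and let $0\le\gamma<2^n$ be an integer. There is an assignment that fixes all operand bits except $n$ consecutive ones, and no result bit, with the following property. If the free operand bits spell $\delta$, then a fixed block of $2n$ result bits spells $\gamma\delta$.*

*Proof.* Given in the Appendix.

The conclusion is immediate for multiplication of $p$-bit integers, whether exact or modulo $2^p$. All the lower bounds below therefore hold for those operations too.

**Theorem 2.** *For each nonlinear constraint there is $c>0$ such that the following holds for all large $p$. Let $\Gamma$ be a circuit of binary NAND gates, with at most $cp/\log^2p$ inputs and gates in total. There are an assignment $\sigma_\Gamma$ and a distinct free operand bit for each input and gate such that reading these bits maps the solutions of $\sigma_\Gamma$ bijectively to the computations of $\Gamma$.*

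*Proof.* Let $s$ count the inputs and gates, and let $m=2^\nu$ be the least power of two with $m\ge3s$. We use $2\nu$ layers of $m$ Boolean cells. Cell $i$ of layer $t$ is denoted $u_{tm+i}$, with $i$ and $t$ counted from 0.

In layer 0, give each input one cell. Give each gate three consecutive cells, for its two arguments and then its value. Set the remaining cells of this layer to 0. Group each input or value cell with the argument cells that read it, and choose a permutation $\pi$ of the $m$ positions that makes every group contiguous.

By the rearrangeability theorem of Beneš (1965), $\pi$ is a product of $2\nu-1$ permutations, each of which moves every position by $0$ or by $\pm2^e$ for some $0\le e<\nu$. Apply these permutations between successive layers, and impose three kinds of conditions:

- each cell outside the last layer equals its image in the next layer;
- in the last layer, neighboring cells of the same group are equal;
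- the three cells of each gate satisfy the NAND relation.

The cell values satisfying these conditions correspond bijectively to the computations of $\Gamma$. Every equality links two cells at distance $1$, $m$ or $m\pm2^e$. List these distances as $d_1,\dots,d_{2\nu+2}$, and put

$$Q_0(X)=2+X+X^2,\qquad Q_\tau(X)=1+X^{d_\tau},\qquad U(X)=\sum_iu_iX^i.$$

With $B=8^{2\nu+3}$, let

$$\gamma=\sum_{\tau=0}^{2\nu+2}8^\tau Q_\tau(B),\qquad \delta=U(B).$$

All coefficients of $Q_\tau U$ are at most 4. Hence the octal digit of $\gamma\delta$ in position $(2\nu+3)i+\tau$ is the coefficient of $X^i$ in $Q_\tau U$.

For $\tau\ge1$ this digit is $u_i+u_{i-d_\tau}$, and fixing its lowest bit to 0 imposes an equality. For $\tau=0$ it is $2u_i+u_{i-1}+u_{i-2}$, and fixing its middle bit to 1 imposes a gate.

Both $\gamma$ and $\delta$ have at most $6\nu m(2\nu+3)=O(s\log^2s)$ bits. This is at most $\lfloor p/20\rfloor$ if $c$ is small enough. Apply Lemma 1, and fix to 0 the bits of $\delta$ that are not cells, along with the unused cells of layer 0. Finally, fix the result bits that impose the required conditions. ∎

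### 4.4. The Hard Instances

Let $q$ be a large power of two, let $C$ be the constant of Proposition 1, and put

$$k=\left\lfloor\frac{q}{8C\log q}\right\rfloor,\qquad \ell=k\log q\le q/8.$$

Let $\mathcal P$ be the set of the $q^k=2^\ell$ polynomials of degree less than $k$ over the field $\mathbb F_q$. We identify each polynomial with its graph, a $q$-element subset of $\mathbb F_q^2$. A set $U$ of at most $k$ points lies in at most $q^{k-|U|}$ of these graphs.

Consider a circuit that reads the coefficients of $P\in\mathcal P$ and has, for each $\omega\in\mathbb F_q^2$, an output gate telling whether $\omega\in P$. Evaluating $P$ everywhere takes $O(qk\log^2q)$ gates, and the comparisons take $O(q^2\log q)$. The total is $O(q^2\log q)$. Theorem 2 therefore applies with

$$q=\Theta\bigl(\sqrt p/\log^{3/2}p\bigr),\qquad k=\Theta\bigl(\sqrt p/\log^{5/2}p\bigr).$$

Let $\sigma_0$ be the resulting assignment. We identify its solutions with $\mathcal P$.

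**Definition 4.** For $W\subseteq\mathbb F_q^2$, the assignment $\sigma_W$ extends $\sigma_0$ by fixing to 0 the bit of each output $\omega\notin W$.

The solutions of $\sigma_W$ are the polynomials contained in $W$. For uniformly random $W$, one exists with probability at most $2^{\ell-q}\le2^{-k}$.

From now on we restrict all features to $\mathcal P$, and require filtering steps to be valid only on $\mathcal P$. This can only help the solver.

### 4.5. Lower Bound for Filtering

A *round* performs any number of filtering steps whose premises were available before the round began.

**Proposition 2.** *Let $r\ge2$ and $\kappa=\lfloor k/(r+1)\rfloor$. Consider $S$ features on $\mathcal P$, including the bits and their reverses, and an integer $L\ge1$ with $SL\le2^{\kappa-1}$. For all but a fraction $q^{-k}$ of the sets $W$, failure cannot be derived from $\sigma_W$ in $L$ rounds of arity $r$.*

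*Proof.* For most polynomials and each feature, we will find at most $\kappa$ points of the polynomial whose presence in $W$ protects it from all bounds on that feature. These points will not depend on $W$.

*The scan.* For $U\subseteq\mathbb F_q^2$, put

$$\theta(U)=2^{|U|-\kappa}q^{k-|U|}.$$

This is a positive integer when $|U|\le\kappa$.

Given a feature $g$ and a set $\mathcal A\subseteq\mathcal P$, scan $\mathcal A$ in nondecreasing order of $g$, keeping or discarding each polynomial. Call a set $U$ with $|U|\le\kappa$ *saturated* as soon as $\theta(U)$ discarded polynomials contain it. If the current polynomial contains a saturated set, keep it and record one such set as its *certificate*. Otherwise, discard it.

The scan has three properties.

1. For $|U|\le k$, at most $\theta(U)$ discarded polynomials contain $U$. For $|U|\le\kappa$ this holds by construction. For larger $U$ it holds because $q^{k-|U|}\le\theta(U)$.
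2. Taking $U=\emptyset$, at most $2^{-\kappa}q^k$ polynomials are discarded.
3. For saturated $U$, the set $\mathcal F_U$ of discarded polynomials containing $U$ has exactly $\theta(U)$ members. If $P$ has certificate $U$, then $g(P')\le g(P)$ for all $P'\in\mathcal F_U$, since these were all scanned before $P$.

*Certificates for all rounds.* Let $\mathcal A_0=\mathcal P$. If $g$ is the reverse of the bit of output $\omega$, put $V_{0,g}(P)=P\cap\{\omega\}$. For every other feature, put $V_{0,g}(P)=\emptyset$.

For $t=1,\dots,L$, scan $\mathcal A_{t-1}$ separately for each feature $g$. Let $\mathcal A_t$ consist of the polynomials kept in all $S$ scans, and let $V_{t,g}(P)$ be their certificates. By property 2,

$$|\mathcal A_L|\ge(1-SL2^{-\kappa})q^k\ge q^k/2.$$

*Good sets.* Call $W$ *good* if it satisfies all the following conditions.

- **(A)** For every scan $(t,g)$, every set $U$ saturated in it, and all features $g_1,\dots,g_r$, some $P'\in\mathcal F_U$ satisfies

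$$\Bigl(\bigcup_{i=1}^rV_{t-1,g_i}(P')\Bigr)\setminus U\subseteq W.$$

- **(B)** For every $g$, some $P\in\mathcal A_L$ satisfies $V_{L,g}(P)\subseteq W$.

Fix one condition of type (A). The displayed sets, indexed by $P'\in\mathcal F_U$, have size at most $r\kappa$. If one of them contains $Z$, then $Z$ is disjoint from $U$, $|U\cup Z|\le k$, and $P'\supseteq U\cup Z$. By properties 1 and 3, the fraction of them containing $Z$ is at most

$$\theta(U\cup Z)/\theta(U)=(q/2)^{-|Z|}.$$

For a condition of type (B), the fraction containing a nonempty $Z$ is at most $2q^{-|Z|}\le(q/2)^{-|Z|}$.

Take $\varepsilon=q^{-3k}$. Since $C\log(k/\varepsilon)\le4Ck\log q\le q/2$, Proposition 1 shows that each condition fails with probability at most $\varepsilon$. Using $(SL)^{r+1}\le2^{k-1}$ and $3\kappa\le k$, the number of conditions is at most

$$LS^{r+1}(q^2+1)^\kappa+S\le2^kq^k\le q^{2k}.$$

Thus $W$ is good with probability at least $1-q^{-k}$.

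*The invariant.* Fix a good $W$ and any sequence of $L$ rounds starting from $\sigma_W$. We claim:

> If $P\in\mathcal A_t$ and $V_{t,g}(P)\subseteq W$, then $P$ satisfies every bound on $g$ available after $t$ rounds.

For $t=0$, the bounds of $\sigma_0$ hold throughout $\mathcal P$. Any other initial bound says that an output $\omega\notin W$ is 0. For that feature, $V_{0,g}(P)\subseteq W$ implies $\omega\notin P$, as required.

Let $t\ge1$ and $U=V_{t,g}(P)\subseteq W$. A bound on $g$ available after round $t$ follows from at most $r$ bounds available after round $t-1$, since an old bound follows from itself. Choose $g_1,\dots,g_r$ to include the features of these premises.

Condition (A) and $U\subseteq W$ give $P'\in\mathcal F_U\subseteq\mathcal A_{t-1}$ with $V_{t-1,g_i}(P')\subseteq W$ for all $i$. By induction, $P'$ satisfies the premises, and hence the bound on $g$. Since $g(P)\ge g(P')$ and bounds are upward closed, $P$ satisfies it too. This proves the claim.

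By (B) and the claim, the final bounds on each feature are satisfied by some polynomial. None of them is failure. ∎

### 4.6. Lower Bound for Search

Splits can be removed by enlarging the model. It is essential that the larger model depends neither on the instance nor on the splitting points.

**Proposition 3.** *Let $G$ be a model with $S$ features on $\mathcal P$, and let $r\ge2$ and $h\ge0$. There is a family $G_h\supseteq G$ of at most $S(Sq)^h$ features with the following property. If a set of bounds on $G$ has a refutation of arity $r$ and length $L<2^{h+1}$, then failure can be derived from it over $G_h$, without splits, in at most $Lq^h$ rounds of arity $r$.*

*Proof.* Given in the Appendix.

**Theorem 3.** *Consider a nonlinear constraint and a large precision $p$, and put*

$$K=k/10=\Theta\bigl(\sqrt p/\log^{5/2}p\bigr).$$

*Fix $r\ge2$ and any model with $S$ features. For all but a fraction $2^{-K}$ of the sets $W$, the assignment $\sigma_W$ has no solution, and:*

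1. *every refutation of arity $r$ without splits has length at least $2^{K/r}/S$;*
2. *every refutation of arity $r$ has length at least $2^{\lfloor K/(r\log S)\rfloor}$.*

*This remains true if features are defined, and steps are valid, only on the solutions of $\sigma_0$.*

*Proof.* Both length bounds are trivial if $K/r<1$. Otherwise, $r\ge2$ gives

$$\kappa-1\ge\frac{2k}{3r}-2\ge\frac{3K}{r}.$$

For part 1, apply Proposition 2 with the largest integer $L<2^{K/r}/S$. If that integer is 0, there is nothing to prove.

For part 2, let $H=\lfloor K/(r\log S)\rfloor$. We may assume $H\ge1$, and put $h=H-1$. By Proposition 3, a refutation of length less than $2^H$ yields failure over $G_h$ within $2^Hq^h$ rounds. The model contains the $q^2$ output bits, so $S\ge q^2$. The product of the numbers of features and rounds is thus at most

$$S(Sq)^h\,2^{h+1}q^h\le S^{3H}\le2^{3K/r}\le2^{\kappa-1}.$$

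Proposition 2 applies to $G_h$.

The exceptional sets $W$, including those for which $\sigma_W$ has a solution, form a fraction at most $2q^{-k}+2^{-k}\le2^{-K}$. ∎

For constant $r$ and $S$ polynomial in $p$, part 2 gives $2^{\Omega(\sqrt p/\log^{7/2}p)}$ steps. The last sentence of the theorem covers the interval-only path of Section 1.1. Indeed, for multiplication the proof of Lemma 1 keeps $x$, $y$ and $z$ in $[1,2)$, so every variable of that path is a feature on $\mathcal P$.

### 4.7. Encodings and Linear Relaxations

**Corollary 1.** *Suppose that unit propagation on an encoding of a nonlinear constraint detects every assignment without solutions. Then the encoding has size $2^{\Omega(\sqrt p/\log^{5/2}p)}$.*

*Moreover, on any encoding of size polynomial in $p$, backtracking with unit propagation and without learning needs $2^{\Omega(\sqrt p/\log^{7/2}p)}$ nodes on some assignment, whatever the branching heuristic.*

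*Proof.* Let $m$ be the size of the encoding. Extend each solution to a satisfying assignment. Take as features the variables, the truth values of all prefixes and suffixes of all clauses, and their reverses. There are $O(m)$ of them.

The falsity of a prefix follows from the falsity of the preceding prefix and of one literal. The same holds for suffixes. A propagated literal follows from the falsity of the prefix before it and of the suffix after it. A run of unit propagation therefore amounts to $O(m)$ steps of arity 2.

Part 1 of Theorem 3 now gives $m^2=\Omega(2^{K/2})$. A search tree with $N$ nodes gives a refutation of length $O(Nm)$, so part 2 proves the second statement. ∎

For linear relaxations, Theorem 2 gives a bound whose exponent is nearly linear in $p$.

**Corollary 2.**

1. *Regard the solutions of a nonlinear constraint as 0/1 vectors. Every linear program that projects onto their convex hull has $2^{\Omega(p/\log^3p)}$ inequalities, whatever real auxiliary variables it uses.*
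2. *Under the Exponential Time Hypothesis (ETH), no deterministic algorithm decides in time $2^{o(p/\log^2p)}$ whether an assignment to the bits of $z=x\otimes y$ has a solution.*

*Proof.* Göös et al. (2018) construct bounded-degree graphs on $N$ vertices whose independent set polytopes need $2^{\Omega(N/\log N)}$ inequalities in every extended formulation. Independence can be tested with $O(N)$ gates. Apply Theorem 2 with $N=\Theta(p/\log^2p)$, and fix the output of the test to 1. Fixing bits adds only equations to the linear program. Projecting on the inputs of the circuit then gives the independent set polytope. This proves part 1.

Under ETH, 3-SAT with $N$ clauses cannot be decided in time $2^{o(N)}$ (Impagliazzo et al. 2001). Such a formula is a circuit of size $O(N)$. For multiplication, the assignment of Theorem 2 is computable in polynomial time, with $p=\Theta(N\log^2N)$. This proves part 2. ∎

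### 4.8. Synthesis

Table 1 collects the results. Only its last row depends on a hypothesis.

**Table 1.** The cost of exact reasoning on one operation.

| Constraint | Method | Cost |
|---|---|---|
| $\oplus,\ominus$ on finite floats, with intervals | complete encoding | size $O(p^2(p+w))$ |
| nonlinear | complete encoding | size $2^{\Omega(\sqrt p/\log^{5/2}p)}$ |
| nonlinear | filtering and splitting, with constant arity and polynomially many features | $2^{\Omega(\sqrt p/\log^{7/2}p)}$ steps |
| nonlinear | exact linear description of the bits | $2^{\Omega(p/\log^3p)}$ inequalities |
| $\otimes$ | any deterministic algorithm, under ETH | not in time $2^{o(p/\log^2p)}$ |

## 5. Discussion

Work on floating-point filters has concentrated on upper bounds. Bagnara et al. (2019) give verified filters for the four basic operations and the usual rounding modes. Optimal interval projections for addition are due to Gallois-Wong et al. (2020) and Andrlon et al. (2019). Andrlon (2023) efficiently solves multiplication constraints over intervals of normal numbers. Theorem 3 shows that granting a solver all such filters at unit cost does not remove the difficulty caused by known bits.

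Bryant (1991) proved that multiplication needs exponential-size ordered decision diagrams. Brain et al. (2016) generate propagation-complete encodings of small arithmetic components, and Brain (2021) discusses the difficulty of doing so for multipliers. Beame and Liew (2019) give short resolution proofs of degree-two multiplier identities, while Liew (2026) proves an exponential lower bound for associativity. Those proof-complexity results allow unrestricted resolution and concern identities between multiplier encodings. Theorem 3 is incomparable: it excludes learning, but concerns one operation and holds for every encoding.

The closest precedent for Corollary 1 is due to Bessiere et al. (2009). They relate CNF decompositions to monotone circuits and deduce a lower bound for the all-different constraint. Gwynne and Kullmann (2014) apply this connection to parity systems. A superpolynomial bound for integer multiplication can also be derived along that route, although we have not found one stated. The present results go further in three ways: the embedding has nearly linear size, it covers every operation of Definition 1, and the solver may use interval filters and splits over unrestricted domains.

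Several ideas in the proofs come from earlier work.

- Hard functions built from graphs of polynomials go back to Andreev (1985). The exponent $1/2$ comes from the sunflower analysis of Cavalar et al. (2022), which builds on Harnik and Raz (2000).
- Lower bounds for monotone computation with real values are due to Pudlák (1997) and Haken and Cook (1999). Our ordered scan is close in spirit to the treatment of triangles by Garg et al. (2020).
- Proposition 3 adapts the monotone simulation of binary search by Gläser and Pfetsch (2024).
- Theorem 2 combines Kronecker substitution with standard routing.
- The last step of Theorem 1 uses a known encoding of branching programs; see Abío et al. (2016).

Theorem 3 does not cover unrestricted clause learning, auxiliary variables invented after seeing the instance, or multi-interval domains that are not handled by splitting. Its bound also becomes trivial for filters that read about $\sqrt p$ bounds at once, as Gaussian elimination or lattice reduction may do. For such methods we have only the conditional bound of Corollary 2.

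## 6. Conclusion

We have shown how far propagation can exploit the binary representation of a single operation. For addition and subtraction, polynomially many clauses capture everything that intervals and known bits imply. For multiplication, division, square root and other smooth nonlinear functions, no polynomial-size encoding does so. Nor can polynomially many auxiliary variables and filters of bounded arity make splitting efficient in the worst case.

Three questions remain. The first is whether the exponent $1/2$ in Theorem 3 can be raised towards 1, as Corollary 2 suggests. The second is whether the bound extends to unrestricted learning for every encoding. The third is whether it holds for multiplication by a typical constant, since our hard multiplier is specially constructed.

## Appendix. Technical Proofs

### Proof of Theorem 1

It suffices to treat addition, since subtraction only reverses the sign of $y$.

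*Reduction to polynomially many cases.* Write $z=\pm M_z2^{E_z}$, and similarly for $x$ and $y$. The distances $\Delta^-$ and $\Delta^+$ from $z$ to its neighbors are $2^{E_z}$, with one exception. If $M_z=2^{p-1}$ and $E_z$ is not minimal, the distance towards zero is $2^{E_z-1}$. At the largest finite magnitude, take the outward distance to be $2^{E_z}$. Then $z=x\oplus y$ exactly when

$$-\Delta^-/2\le x+y-z\le\Delta^+/2,$$

with strict inequalities if $M_z$ is odd.

Each inequality tests the sign of a sum $A_x2^{E_x}+A_y2^{E_y}+A_z2^{E_z}$, whose coefficients are multiples of $1/4$ of absolute value less than $2^p$. Sort the three exponents, and suppose that consecutive ones $E<E'$ differ by at least $p+3$. The terms above this gap sum to a multiple of $2^{E'-2}$. Those below it sum to less than $2^{p+1+E}\le2^{E'-2}$ in absolute value.

The sign is therefore that of the upper sum if it is nonzero, and otherwise that of the lower sum. Replacing the gap by $p+3$ preserves it.

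A *case* specifies:

- the nine signs and the hidden bits of $x,y,z$;
- the parity of $M_z$, and whether the exception above applies;
- the order of $E_x,E_y,E_z$ and their two gaps, each capped at $p+3$.

There are $O(p^2)$ cases.

*A branching program.* For each case, read the sign bits first. Next read the fraction bits of $x,y,z$ in increasing order of weight, aligned according to the capped gaps. Read each together with the corresponding bits of its two endpoints. Finally, read all exponent fields in parallel, from the least significant bit.

The sign of a sum of boundedly many integers can be determined in this order with a bounded carry and a flag recording whether a nonzero digit has appeared. This handles the rounding tests and the conditions on the gaps. It also handles the six comparisons, because magnitudes are ordered like the integers formed by their exponent and fraction fields. Finiteness, zero magnitudes and the other conditions of the case need only boundedly many flags.

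Each case thus has a program of constant width and length $O(p+w)$. Merge the sources, merge the accepting sinks, and delete everything that lies on no source-to-sink path. We obtain an acyclic graph with $O(p^2(p+w))$ edges labeled by literals. Every source-to-sink path reads each bit exactly once, and these paths spell exactly the solutions.

*The clauses.* Introduce a variable for each node and each edge. Assert the source and the sink, and add clauses stating that:

- an edge implies its label and both its end nodes;
- a node other than the sink implies some outgoing edge;
- a node other than the source implies some incoming edge;
- each literal of a bit implies some edge with that label.

A satisfying assignment contains a source-to-sink path with true labels. Conversely, each such path gives a satisfying assignment. This is therefore an encoding of the stated size.

Suppose unit propagation from $\sigma$ stops without conflict. Call a node, edge or literal *alive* if it has not been made false. By the clauses, the source and every alive literal lie on source-to-sink paths consisting of alive edges with alive labels. Such a path reads each bit once, so it spells a solution of $\sigma$. Hence $\sigma$ has a solution, and each remaining value of each bit occurs in one. The encoding is complete. ∎

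### Proof of Lemma 1

In case (b) of Definition 1, choose a nondegenerate compact interval $I\subset J$ on which $f'$ and $f''$ do not vanish. Shrink it so that $I$ and $f(I)$ each lie in the interior of a binade. By changing signs, we may assume that both are positive.

The derivative $f'$ maps the middle third of $I$ onto an interval of positive length. For large $n$, that middle third therefore contains a point $\xi$ with

$$f'(\xi)\in\gamma2^{-3n}+2^{-n}\mathbb Z.\tag{1}$$

In case (a), fix $y=1+\gamma2^{-3n}$, and take $f(x)=yx$, $I=[9/8,5/4]$ and $\xi=19/16$. Then (1) holds again, and the rounding error is at most $2^{-p}$.

In both cases, on $I$, $|f'|$ is bounded above and away from zero, and $|f''|$ is bounded above. These bounds, and all implied constants below, are independent of $p$ and $\gamma$.

Round $\xi$ down to a multiple $x_1$ of $2^{-5n}$. As $|f'|$ is bounded away from zero, there is $v\ge0$ with $v=O(2^{-7n})$ and

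$$f(x_1+v)\in2^{-9n-1}+2^{-7n}\mathbb Z.\tag{2}$$

Round $v$ down to a multiple $v_0$ of $2^{-10n}$. For $0\le\delta<2^n$, put

$$x=x_1+\delta2^{-6n}+v_0.$$

For large $n$ we have $v_0<2^{-6n}$, so the three summands occupy disjoint bit positions. Moreover, $x$ lies in $I$ and is a multiple of $2^{-10n}$. Since $p\ge20n$, it is a float. As $\delta$ varies, only one block of $n$ fraction bits changes, and this block spells $\delta$.

Both $x$ and $x_1+v_0$ lie within $O(2^{-5n})$ of $\xi$, and $\delta2^{-6n}<2^{-5n}$. The mean value theorem gives

$$f(x)=f(x_1+v)+f'(\xi)\,\delta2^{-6n}+O(2^{-10n}).$$

The computed result $z$ differs from $f(x)$ by at most $2^{-p/2}\le2^{-10n}$. With (1) and (2), this yields

$$2^{9n}z\equiv\gamma\delta+\tfrac12+O(2^{-n})\pmod{2^{2n}}.$$

For large $n$, it follows that $\lfloor2^{9n}z\rfloor\equiv\gamma\delta\pmod{2^{2n}}$. Since $\gamma\delta<2^{2n}$, the binary digits of $z$ with weights $2^{-9n},\dots,2^{-7n-1}$ spell $\gamma\delta$. The result stays in one fixed binade, so these digits occupy fixed positions of its fraction field. ∎

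### Proof of Proposition 3

For $g\in G$, let $\operatorname{rk}_g(P)\in[0,2^\ell)$ be the number of distinct values of $g$ on $\mathcal P$ that are smaller than $g(P)$. For $0\le e\le\ell$, put

$$g^{(e)}=\lfloor\operatorname{rk}_g/2^e\rfloor.$$

Let $G_0=G$. Obtain $G_h$ from $G_{h-1}$ by adding all pairs $(g^{(e)},f)$ with $g\in G$, $0\le e\le\ell$ and $f\in G_{h-1}$, ordered lexicographically. Since $1+S(\ell+1)\le Sq$, we have $|G_h|\le S(Sq)^h$.

We prove the claim by induction on $L$, simultaneously for all $h$ and all initial bounds. If the first step is a filtering step, perform it in one round. Then, unless it adds failure, apply the induction hypothesis to the remaining steps.

Otherwise, the first step is a split. Let its branches have lengths $1\le L_1\le L_2$, where $L=1+L_1+L_2$. Then $h\ge1$ and $L_1<2^h$. By induction, the shorter branch has a derivation $\mathcal D$ of failure over $G_{h-1}$ in at most $L_1q^{h-1}$ rounds.

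As $G$ is closed under reversal, the assumption of this branch is equivalent on $\mathcal P$ to $\operatorname{rk}_g<R$, for some $g\in G$ and $0\le R\le2^\ell$. The binary expansion of $R$ partitions $[0,R)$ into at most $\ell$ intervals of the form $[a2^e,(a+1)2^e)$. We exclude these intervals from left to right.

Suppose that the bound $\beta\colon\operatorname{rk}_g\ge a2^e$ is available. For the first interval it is vacuous and is not needed as a premise. For each bound $\varphi$ on a feature $f\in G_{h-1}$, define

$$\varphi^*\colon\qquad g^{(e)}>a,\quad\text{or}\quad g^{(e)}=a\ \text{ and }\ \varphi.$$

This is a bound on the feature $(g^{(e)},f)\in G_h$. The following inferences are valid on $\mathcal P$:

- If $\varphi$ is already available, then $\varphi^*$ follows from $\varphi$ and $\beta$.
- If $\varphi$ is the assumption of the shorter branch, or needs no premise, then $\varphi^*$ follows from $\beta$.
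- If $\varphi$ follows from $\varphi_1,\dots,\varphi_j$ with $j\ge1$, then $\varphi^*$ follows from $\varphi_1^*,\dots,\varphi_j^*$.
- If $\varphi$ is failure, then $\varphi^*$ implies $\operatorname{rk}_g\ge(a+1)2^e$.

All these inferences have arity at most $r$. We can thus import the initial bounds of $\mathcal D$ in one round, replay $\mathcal D$ with starred bounds, and obtain the next $\beta$ in one more round.

Excluding all the intervals takes at most

$$\ell(L_1q^{h-1}+2)\le3\ell L_1q^{h-1}\le L_1q^h$$

rounds. One further round gives the assumption of the longer branch. By induction, that branch takes at most $L_2q^h$ rounds over $G_h$. The total is at most $(L_1+L_2)q^h+1\le Lq^h$. ∎
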